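# A Short Proof of Linear Convergence of the Diagonal Similarity Algorithm for Index-Cyclic Symmetric Positive Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Wang and Lyu that their shifted diagonal similarity algorithm converges linearly to the $H$-spectral radius of an index-cyclic symmetric positive tensor. One identity, written in the entries of the new iterate, yields both the monotonicity of the extreme row sums and the contraction of their difference, with no division into cases. The tensor class and the range of the shift are unchanged, and the contraction factor improves from $1-a/(4(m-1)\bar r^{(0)})$ to $1-a/(2(m-1)\bar r^{(0)})$. Here $m$ is the order, $\bar r^{(0)}$ is the largest initial row sum, and $a$ is the constant of the original theorem.

**Keywords:** nonnegative tensor; $H$-spectral radius; diagonal similarity; linear convergence; index-cyclic symmetric positive tensor

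## 1. Introduction

The spectral radius of a nonnegative tensor, like that of a nonnegative matrix, lies between the smallest and the largest row sum. It can therefore be computed by any sequence of diagonal similarities that drives these two numbers together.

In 2005, Qi [1] and Lim [2] introduced eigenvalues of tensors. For a real tensor $\mathcal A=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$, a real number $\lambda$ is an $H$-eigenvalue if some nonzero $x\in\mathbb R^n$ satisfies

$$\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i=1,\dots,n.$$

The largest modulus of an $H$-eigenvalue is the $H$-spectral radius $\rho(\mathcal A)$.

In 2009, Ng, Qi and Zhou [3] extended the power method to nonnegative tensors. In 2011, Yang, Yang and Li [4] extended a diagonal transformation method for matrices and proved its convergence in the irreducible case. Linear convergence of power-type methods was obtained by Zhang and Qi [5] for essentially positive tensors, and by Zhang, Qi and Xu [6] for weakly positive tensors. Zhang and Bu [7] and Liu and Lv [8] treated generalized weakly positive and $s$-index weakly positive tensors, respectively. Hu, Huang and Qi [9] used Hilbert's projective metric to prove R-linear convergence of a shifted power method for all weakly irreducible nonnegative tensors. Their result does not supply an explicit contraction factor for each step. More recently, Lv and Chen [10,11] used directed hypergraphs to prove R-linear convergence and gave further conditions for linear convergence.

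In 2026, Wang and Lyu [12] introduced index-cyclic symmetric positive tensors. Their main theorem [12, Theorem 5] states that, for such a tensor, the largest and smallest row sums produced by their algorithm (Algorithm 1 below) tend to $\rho(\mathcal A)$ and satisfy

$$\bar r^{(k+1)}-\underline r^{(k+1)}\le\Big(1-\frac{a}{4(m-1)\bar r^{(0)}}\Big)\big(\bar r^{(k)}-\underline r^{(k)}\big),\qquad k\ge0, \tag{1}$$

with the constant $a$ in (4) below. Theirs is the only earlier proof of (1) known to us. It proves monotonicity separately, splits into cases according to the position of one distinguished row sum, and makes four estimates of the new row sums. One of these estimates uses a concavity inequality in the wrong direction (Remark 2).

We express the change in the row sums through the entries of the *new* tensor. The varying denominators then disappear. A single identity gives monotonicity, and keeping one term in each of its two forms gives two bounds whose sum is the contraction estimate.

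The other two ingredients are not new. The invariance of the product along a chain is the idea of [12, Lemma 2], and extends the familiar invariance of cycle products of a matrix. We reprove it in a few lines. Shrinking a range by means of a positive column is the classical argument of Markov and Doeblin for stochastic matrices; see [13].

Section 2 fixes the notation. Section 3 states the algorithm and proves the theorem. Section 4 works through one exact example, and Section 5 concludes.

## 2. Related Definitions and Preliminary Results

Let $m,n\ge2$, $p=m-1$ and $\langle n\rangle=\{1,\dots,n\}$. We write $\mathbb R_+^{[m,n]}$ for the nonnegative tensors of order $m$ and dimension $n$, and $\mathcal I$ for the identity tensor. For a tuple $N=(j_1,\dots,j_p)\in\langle n\rangle^p$ and a vector $x$, put

$$a_{iN}=a_{ij_1\dots j_p},\qquad x_N=x_{j_1}\cdots x_{j_p}.$$

The notation $j\in N$ means that $j$ occurs in $N$. The $i$th row sum of $\mathcal A$ is $\sum_N a_{iN}$.

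**Definition 1** ([9]). The *directed graph* of $\mathcal A\in\mathbb R_+^{[m,n]}$ has vertex set $\langle n\rangle$, with an edge $i\to j$ whenever $a_{iN}>0$ for some $N\ni j$. This is the graph of the representation matrix of $\mathcal A$.

**Definition 2** ([14]). For $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_i>0$, the tensor $D^{-p}\cdot\mathcal A\cdot D$ has entries $a_{iN}d_N/d_i^p$. It is said to be *diagonally similar* to $\mathcal A$.

This transformation fixes the diagonal entries. It also preserves the $H$-eigenvalues, since $(\lambda,x)$ is an eigenpair of $D^{-p}\cdot\mathcal A\cdot D$ exactly when $(\lambda,Dx)$ is an eigenpair of $\mathcal A$.

In 2010, Yang and Yang proved the row sum bounds for tensors. We use them only to identify the limit, and Remark 3 shows that even this use can be avoided.

**Theorem 1** ([15]). *If $\mathcal A\in\mathbb R_+^{[m,n]}$, then $\min_i\sum_Na_{iN}\le\rho(\mathcal A)\le\max_i\sum_Na_{iN}$.*

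## 3. Algorithm and Its Convergence

We begin by recalling the tensor class and the algorithm of Wang and Lyu.

**Definition 3** ([12, Definition 6]). Let $\mathcal A\in\mathbb R_+^{[m,n]}$, let $i_1,\dots,i_\ell$ be distinct indices, and put $i_{\ell+1}=i_1$. Positive entries $a_{i_1N_1},\dots,a_{i_\ell N_\ell}$ form an *index-cyclic symmetric positive element chain*, or simply a *chain*, if $i_{s+1}\in N_s$ for every $s$ and each $i_s$ occurs exactly $p$ times in $N_1,\dots,N_\ell$ taken together.

These occurrences fill all $\ell p$ places in the tuples. Hence, for every positive vector $d$,

$$\prod_{s=1}^{\ell}\frac{d_{N_s}}{d_{i_s}^p}=1. \tag{2}$$

**Definition 4** ([12, Definition 7]). Replace by zero all entries of $\mathcal A\in\mathbb R_+^{[m,n]}$ that lie on no chain. The tensor $\mathcal A$ is *index-cyclic symmetric positive* if the directed graph of the resulting tensor is strongly connected and has a vertex $i_0$ with an edge $i\to i_0$ for every $i\ne i_0$.

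**Remark 1.** We use only that each row $i\neq i_0$ contains a chain entry $a_{iN}$ with $i_0\in N$. In particular, the proof applies whether or not the definition in [12] is read as also requiring a loop at $i_0$.

---

**Algorithm 1:** Diagonal similarity algorithm ([12, Algorithm 2])

**Step 0.** Put $\mathcal A^{(0)}=\mathcal A$ and $k=0$. With the row sum notation of Step 1, choose $\varepsilon>0$ and $\gamma$ such that

$$\varepsilon-\min_i a_{i\dots i}<\gamma\le\tfrac12\big(\bar r^{(0)}+\underline r^{(0)}\big). \tag{3}$$

**Step 1.** Compute $r_i^{(k)}=\sum_Na_{iN}^{(k)}$, $\bar r^{(k)}=\max_ir_i^{(k)}$ and $\underline r^{(k)}=\min_ir_i^{(k)}$.

**Step 2.** If $\bar r^{(k)}-\underline r^{(k)}<\varepsilon$, return $\frac12(\bar r^{(k)}+\underline r^{(k)})$.

**Step 3.** Put

$$d_i=\Big(\frac{r_i^{(k)}+\gamma}{\bar r^{(k)}+\gamma}\Big)^{1/p},\qquad D_k=\operatorname{diag}(d_1,\dots,d_n),\qquad \mathcal A^{(k+1)}=D_k^{-p}\cdot\mathcal A^{(k)}\cdot D_k.$$

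Increase $k$ by one and return to Step 1.

---

Convergence statements refer to the infinite sequence obtained by omitting Step 2. Write

$$\mathcal A^{(k)}+\gamma\mathcal I=(b^{(k)}_{iN}),\qquad \Delta_k=\bar r^{(k)}-\underline r^{(k)}.$$

Diagonal entries never change. By (3), all $b_{iN}^{(k)}$ are therefore nonnegative and $b^{(k)}_{i\dots i}>\varepsilon$, so Step 3 is always well defined. We suppress the dependence of $d$ on $k$ and set $\theta=\min_id_i$. Thus

$$0<\theta\le d_i\le1,\qquad \theta^p=\frac{\underline r^{(k)}+\gamma}{\bar r^{(k)}+\gamma}.$$

**Lemma 1.** *Apply Algorithm 1 to $\mathcal A\in\mathbb R_+^{[m,n]}$. For all $i$ and $k$,*

$$\bar r^{(k)}-r_i^{(k+1)}=\sum_Nb_{iN}^{(k+1)}\Big(\frac1{d_N}-1\Big),\qquad r_i^{(k+1)}-\underline r^{(k)}=\sum_Nb_{iN}^{(k+1)}\Big(1-\frac{\theta^p}{d_N}\Big).$$

*Every term of both sums is nonnegative. In particular, $\bar r^{(k)}$ is nonincreasing and $\underline r^{(k)}$ is nondecreasing.*

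**Proof.** Since $b^{(k+1)}_{iN}=b^{(k)}_{iN}d_N/d_i^p$, we have

$$\sum_N\frac{b_{iN}^{(k+1)}}{d_N}=\frac{r_i^{(k)}+\gamma}{d_i^p}=\bar r^{(k)}+\gamma.$$

Multiplication by $\theta^p$ turns the right side into $\underline r^{(k)}+\gamma$. Taking differences with $\sum_Nb_{iN}^{(k+1)}=r_i^{(k+1)}+\gamma$ gives the two formulas. Their terms are nonnegative because $\theta^p\le d_N\le1$. $\square$

For an index-cyclic symmetric positive tensor $\mathcal A$, let $\underline a$ be its smallest chain entry. The constant of [12] is

$$a=\min\Big\{\underline a\,\big(\underline a/\bar r^{(0)}\big)^{n-1},\ \varepsilon\Big\}>0. \tag{4}$$

**Lemma 2** (cf. [12, Lemma 2]). *Apply Algorithm 1 to an index-cyclic symmetric positive tensor. For each $i$ there is a tuple $N\ni i_0$ such that $b_{iN}^{(k)}\ge a$ for all $k$.*

**Proof.** For $i=i_0$, take the diagonal entry, which exceeds $\varepsilon$. For $i\ne i_0$, take an entry $a_{iN}$ with $i_0\in N$ on a chain of length $\ell\le n$. By (2), the product of the entries of $\mathcal A^{(k)}$ along this chain is independent of $k$, so it is at least $\underline a^\ell$. By Lemma 1, each factor is at most $\bar r^{(k)}\le\bar r^{(0)}$. As the chosen entry is off the diagonal and $\underline a\le\bar r^{(0)}$,

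$$b_{iN}^{(k)}=a_{iN}^{(k)}\ge\underline a\,\big(\underline a/\bar r^{(0)}\big)^{\ell-1}\ge a.\qquad\square$$

We can now prove the main theorem.

**Theorem 2.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be index-cyclic symmetric positive, let $\varepsilon>0$ and $\gamma$ satisfy (3), and define $a$ by (4). Then, for every $k\ge0$, Algorithm 1 satisfies*

$$\Delta_{k+1}\le\Big(1-\frac{a}{(m-1)(\bar r^{(k)}+\gamma)}\Big)\Delta_k\le\Big(1-\frac{a}{2(m-1)\bar r^{(0)}}\Big)\Delta_k. \tag{5}$$

*In particular, (1) holds. Moreover, $\lim_{k\to\infty}\bar r^{(k)}=\lim_{k\to\infty}\underline r^{(k)}=\rho(\mathcal A)$.*

**Proof.** If $i_0\in N$, then $\theta^{p-1}d_{i_0}\le d_N\le d_{i_0}$. Apply the first formula of Lemma 1 to a row with largest new sum, and the second to a row with smallest new sum. Keeping in each only the term supplied by Lemma 2, we get

$$\bar r^{(k)}-\bar r^{(k+1)}\ge a\Big(\frac1{d_{i_0}}-1\Big),\qquad \underline r^{(k+1)}-\underline r^{(k)}\ge a\Big(1-\frac{\theta}{d_{i_0}}\Big).$$

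Add these inequalities. Since $d_{i_0}\le1$ and $1-\theta^p\le p(1-\theta)$,

$$\Delta_k-\Delta_{k+1}\ge\frac{a(1-\theta)}{d_{i_0}}\ge\frac{a(1-\theta^p)}{p}=\frac{a\,\Delta_k}{p\,(\bar r^{(k)}+\gamma)}.$$

This proves (5), because $\bar r^{(k)}+\gamma\le2\bar r^{(0)}$ by Lemma 1 and (3). Hence $\Delta_k\to0$. Finally, Theorem 1 gives $\underline r^{(k)}\le\rho(\mathcal A^{(k)})=\rho(\mathcal A)\le\bar r^{(k)}$, so both limits equal $\rho(\mathcal A)$. $\square$

**Remark 2.** In the first display numbered (8) in [12], the passage from the second line to the third requires

$$u^{1-1/p}\big(v^{1/p}-u^{1/p}\big)\ge\frac{v-u}{p},\qquad u=\underline r^{(0)}+\gamma<v=r_{i_0}^{(0)}+\gamma.$$

For $m\ge3$, strict concavity of $t^{1/p}$ gives the opposite inequality. For instance, when $p=2$, $u=1$ and $v=4$, the left side is $1$ and the right side is $3/2$. Theorem 2 shows that the statement in [12], including its constant, is nevertheless correct.

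The eigenvector statement [12, Theorem 6] also follows from (5). The corollary below gives it after normalization.

**Corollary 1.** *Under the assumptions of Theorem 2, the vectors $x^{(k)}=D_0\cdots D_{k-1}(1,\dots,1)^T$ converge to a positive eigenvector of $\mathcal A$ for $\rho(\mathcal A)$.*

**Proof.** Each coordinate $x_i^{(k)}$ is nonincreasing in $k$. Since $r_i^{(t)}+\gamma>\varepsilon$, estimate (5) gives

$$\big(x_i^{(k)}\big)^{-p}=\prod_{t<k}\frac{\bar r^{(t)}+\gamma}{r_i^{(t)}+\gamma}\le\prod_{t<k}\Big(1+\frac{\Delta_t}{\varepsilon}\Big)\le\exp\Big(\frac1\varepsilon\sum_{t=0}^\infty\Delta_t\Big)<\infty.$$

Thus $x^{(k)}$ has a positive limit. Now let $k\to\infty$ in the identity $\sum_Na_{iN}x_N^{(k)}=r_i^{(k)}(x_i^{(k)})^p$. $\square$

**Remark 3.** This argument makes Theorem 2 independent of Theorem 1. By Lemma 1 and (5), the row sums have a common limit $\lambda$. The last proof shows that $\lambda$ is an $H$-eigenvalue, so $\lambda\le\rho(\mathcal A)$. Conversely, the eigenvalue equation of $\mathcal A^{(k)}$, read at a coordinate of largest modulus, bounds the modulus of every $H$-eigenvalue by $\bar r^{(k)}$. Hence $\rho(\mathcal A)\le\lambda$.

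## 4. Numerical Example

The following exact computation illustrates the quantities in the proof.

**Example 1.** Let $\mathcal A\in\mathbb R_+^{[3,3]}$ have the nonzero entries $a_{112}=a_{113}=4$, $a_{212}=3$ and $a_{313}=15$. The pairs $(a_{112},a_{212})$ and $(a_{113},a_{313})$ are chains, so Definition 4 holds with $i_0=1$. Take $\gamma=1$ and $0<\varepsilon<1$. The first step has $d=(3/4,1/2,1)$ and $\theta=1/2$, and its result is shown in Table 1.

**Table 1.** One step of Algorithm 1 for Example 1.

| $k$ | $a_{112}^{(k)}$ | $a_{212}^{(k)}$ | $a_{113}^{(k)}$ | $a_{313}^{(k)}$ | Row sums | $\Delta_k$ |
|---|---|---|---|---|---|---|
| 0 | 4 | 3 | 4 | 15 | $(8,\ 3,\ 15)$ | 12 |
| 1 | 8/3 | 9/2 | 16/3 | 45/4 | $(8,\ 9/2,\ 45/4)$ | 27/4 |

The chain products remain $12$ and $60$. For rows $3$ and $2$, respectively, the two formulas of Lemma 1 read

$$15-\frac{45}4=\frac{45}{4}\Big(\frac1{d_1}-1\Big),\qquad \frac92-3=\frac92\Big(1-\frac{\theta}{d_1}\Big).$$

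In each of them, the term kept in the proof of Theorem 2 is the whole sum.

## 5. Conclusions

For index-cyclic symmetric positive tensors and all shifts allowed by (3), the convergence theorem of Wang and Lyu follows from the identity $\sum_Nb_{iN}^{(k+1)}/d_N=\bar r^{(k)}+\gamma$ and the invariance of chain products. The contraction estimate needs no case analysis, and it doubles the guaranteed relative decrease of the row sum gap at each step. The chains serve only to keep one entry containing $i_0$ in each row $i\ne i_0$ away from zero. We do not claim that the constant in (5) is optimal.
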